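# Vanishing Regret from Causal Bounds: Exact Rates for Transfer in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confounded experience does not identify the mean reward of a bandit arm, but it can confine that mean to a known interval $[l_a,h_a]$. Zhang and Bareinboim showed that a suboptimal arm then needs $O(\log\log T)$ pulls if $h_a$ is below the optimal mean $\mu^*$, and $O(\log T)$ pulls otherwise. Later work reduced the first bound to a constant. We improve both cases with one index policy for rewards in $[0,1]$, and prove matching lower bounds. When $h_a<\mu^*$, the policy tuned to the horizon makes only $T^{-\gamma_a+o(1)}$ expected pulls, for an explicit $\gamma_a>0$. Regret therefore tends to zero when all suboptimal arms are of this kind, and on instances without deterministic arms no asymptotically optimal policy has a better exponent. When $h_a=\mu^*$, the expected number of pulls is bounded. When $h_a>\mu^*$, the factor $\log T$ can be replaced by $\log(1+T(h_a-\mu^*)^2)$, with the optimal nonparametric constant. This is tight up to an additive $O(\log\log T)$ among policies with a UCB-type guarantee.

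## Keywords

Causal Bounds; Transfer Learning; Multi-Armed Bandits

## 1. INTRODUCTION

An agent that watches another agent act can rarely read off the value of each action, because the other agent may respond to variables that were never recorded. Zhang and Bareinboim [23] proposed to transfer *causal bounds* instead: intervals $[l_a,h_a]$ known to contain the expected rewards $\mu_a$. Their algorithm, B-kl-UCB, truncates the kl-UCB index at $h_a$. With $l_{\max}=\max_a l_a$, their main theorem [23, Thm. 4] bounds the pulls of a suboptimal arm by

$$
\mathbb E[N_a(T)]\le\begin{cases}0&h_a<l_{\max},\\ 4+4e\log\log T& l_{\max}\le h_a<\mu^*,\\ \log T/\mathrm{kl}(\mu_a,\mu^*)+O(\log\log T)&h_a\ge\mu^*.\end{cases}\tag{1}
$$

Truncation remains the standard way to use such bounds [3, 11, 18]. The best guarantee we know for the second case is $O(1)$ per arm, obtained by Gong, You and Zhang with a horizon-tuned UCB [11, Thm. 5]; see also [3]. Sharma et al. [21] use the intervals to sharpen sub-Gaussian constants, and Prevost et al. [19] study finite source samples with bounded bias. Work on structured bandits gives the optimal coefficient of $\log T$ [5, 6] and conditions for bounded regret, including some boundary cases [4, 10, 14]. These results do not determine how small regret can be when that coefficient is zero.

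Our contributions are as follows.

1. We give an anytime algorithm, B-bet-UCB, with bounded expected pulls of every suboptimal arm with $h_a\le\mu^*$. In one configuration, all arms with $h_a<\mu^*$ *together* receive at most three expected pulls. In another, $\log T$ in (1) becomes $\log(1+T(h_a-\mu^*)^2)$ (Thm. 1).
2. When the algorithm is tuned to the horizon, the $O(1)$ bound improves to $T^{-\gamma_a+o(1)}$, with no loss in the leading constant on any instance (Thm. 2).
3. We prove lower bounds matching the regret exponent (Thm. 3) and the reduced logarithm (Thm. 4).

Several ingredients come from elsewhere. Our test statistic is Cover's universal portfolio [7]. Such betting statistics are used for confidence bounds in [16, 22] and for bandits in [1, 20], and a threshold of order $t\log^2t$ appears in [20]. Logarithms of the form $\log(T\Delta^2)$ go back to [13, 2]. The ratios of divergences in our exponents, and the change of measure behind them, were introduced by Fan and Glynn [9] for regret *tails* in ordinary bandits and extended to nonparametric rewards by Panda and Agrawal [17]. We show that constrained versions of these ratios determine the *expected* regret under causal bounds, and give a policy that attains them.

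## 2. PRELIMINARIES

### 2.1 Bandits with Causal Bounds

There are $K\ge2$ arms and known numbers $0<l_a<h_a<1$. An *instance* $\nu$ gives each arm a law $\nu_a$ on $[0,1]$ with mean $\mu_a=m(\nu_a)\in[l_a,h_a]$. The $n$-th pull of arm $a$ returns $Y_{a,n}\sim\nu_a$, and all these variables are independent. Let $\hat\mu_{a,n}$ be the average of the first $n$ of them. We write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The number of pulls of $a$ in $T$ rounds is $N_a(T)$, and the regret is $R_T=\sum_a\Delta_a\mathbb E[N_a(T)]$.

An arm is *retained* if $h_a>l_{\max}$. An arm attaining $l_{\max}$ is retained and is at least as good as every discarded arm. We can therefore fix a retained optimal arm $a^*$, and we put $h^*=h_{a^*}$.

### 2.2 Divergences

Let $\mathrm{KL}$ denote relative entropy and $\mathrm{kl}$ its Bernoulli version. For a law $P$ on $[0,1]$ and $q\in(0,1)$, define
$$D(P,q)=\inf\{\mathrm{KL}(P,Q):m(Q)\ge q\},\qquad D_a=D(\nu_a,\mu^*),$$
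where $Q$ ranges over laws on $[0,1]$. This is zero if $m(P)\ge q$. Otherwise $D(P,q)\ge\mathrm{kl}(m(P),q)\ge2(q-m(P))^2$, and the first inequality is an equality for Bernoulli $P$. When $m(P)<q$, compactness and convexity show that the infimum is attained at a law with mean exactly $q$.

Honda and Takemura [12] proved the dual formula
$$D(P,q)=\max_{\lambda\in[0,1]}\mathbb E_P\log z_{\lambda,q}(Y),\qquad z_{\lambda,q}(y)=1-\lambda+\lambda\frac{1-y}{1-q}.\tag{2}$$

We need two consequences. First, let $0<r<q<1$ and $p=\log(1-q)/\log(1-r)>1$. Then $z_{\lambda,r}^p\le z_{\lambda,q}\le\frac{1-r}{1-q}z_{\lambda,r}$, where the first inequality uses convexity of $x^p$. Hence
$$p\,D(P,r)\le D(P,q)\le D(P,r)+\frac{q-r}{1-q}.\tag{3}$$
Second, $D$ is jointly continuous, with the weak topology on $P$. Indeed, the maximum in (2) over $\lambda\le1-s$ is jointly continuous. By concavity it lies between $(1-s)D$ and $D$, and $D\le-\log(1-q)$, so it converges locally uniformly as $s\downarrow0$.

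Finally, fix a policy, two instances $\nu,\nu'$, and an event $E$ determined by the first $T$ rounds. Put $x=\mathbb P_\nu(E)$ and $y=\mathbb P_{\nu'}(E)$. The standard change-of-measure inequalities [10], [15, Ch. 14–15] state that
$$\sum_b\mathbb E_\nu[N_b(T)]\,\mathrm{KL}(\nu_b,\nu'_b)\ge\max\Big\{x\log\frac1y-\log2,\ \log\frac1{2(x+1-y)}\Big\}.\tag{4}$$

## 3. THE COST OF A MISLEADING HISTORY

Suppose that $h_a<\mu^*$. An optimistic agent has no reason to try arm $a$ until every arm with a higher upper bound looks worse than $h_a$. It can make this event as rare as it likes by demanding more evidence, but it then over-explores on instances where those arms really are worse. The question is how rare the event can be when the leading regret constant must stay optimal.

DEFINITION 1 (EFFICIENCY). *A sequence of policies $(\pi_T)$, with $\pi_T$ run for $T$ rounds, is efficient if, on every instance and for every suboptimal arm $b$,*
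$$\limsup_{T\to\infty}\frac{\mathbb E[N_b(T)]}{\log T}\le\frac{\mathbb I\{h_b>\mu^*\}}{D_b}.$$

The right side is the Burnetas–Katehakis lower bound [5] for this model, so efficiency is the usual asymptotic optimality.

If arm $b$ behaves like a law $P$, an efficient policy concludes that its mean is below $q$ after about $\log T/D(P,q)$ pulls. Under $\nu_b$, such a run has probability about $T^{-\mathrm{KL}(P,\nu_b)/D(P,q)}$. This motivates the following quantities.

DEFINITION 2 (EXPONENTS). *With $\inf\emptyset=\infty$, let*
$$\varphi_b(q)=\inf\Big\{\frac{\mathrm{KL}(P,\nu_b)}{D(P,q)}:\ l_b\le m(P)<q\Big\}.$$
*For a retained suboptimal arm $a$ with $h_a\le\mu^*$, let*
$$\alpha_a=\sum_{b:\,h_b>h_a}\varphi_b(h_a),\qquad \beta_a=\Big(\sum_{b:\,\mu_b>\mu_a}\varphi_b(\mu_a)\Big)-1,\qquad\gamma_a=\min\{\alpha_a,\beta_a\}.$$

The exponent $\alpha_a$ describes the event that $a$ is tried at all. The exponent $\beta_a$ describes the event that $a$ is mistaken for the best arm, which costs order $T$ pulls.

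LEMMA 1. *Let $q\in(0,1)$.*

*(a) We have $\varphi_b(q)=0$ if $\mu_b<q$, $\varphi_b(q)\ge1$ if $\mu_b=q$, and $\varphi_b(q)>1$ if $\mu_b>q$.*

*(b) If $l_b<q=\mu_b$ and $\nu_b$ is not a point mass, then $\varphi_b(q)=1$.*

*(c) If $\nu_b$ is Bernoulli and $l_b<q\le\mu_b$, then $\varphi_b(q)=\mathrm{kl}(l_b,\mu_b)/\mathrm{kl}(l_b,q)$.*

*(d) If $q<\mu_b$ and $0<c<\varphi_b(q)$, there is $\eta\in(0,\mu_b-q)$ such that $\mathrm{KL}(P,\nu_b)\ge cD(P,r)$ whenever $m(P)\ge l_b-\eta$ and $r\in[q,q+\eta]$.*

PROOF. (a) If $\mu_b<q$, take $P=\nu_b$. Otherwise use $\mathrm{KL}(P,\nu_b)\ge D(P,\mu_b)$ and (3).

(b) Let $dP=z_{\lambda,q}\,d\nu_b$. This is a probability law with mean $q-\lambda\mathrm{Var}(\nu_b)/(1-q)$, which lies in $[l_b,q)$ for small $\lambda>0$. By (2), $\mathrm{KL}(P,\nu_b)=\mathbb E_P\log z_{\lambda,q}\le D(P,q)$.

(c) Only Bernoulli laws have finite divergence from $\nu_b$. Let $c\ge1$ be the stated ratio. The function $x\mapsto\mathrm{kl}(x,\mu_b)-c\,\mathrm{kl}(x,q)$ has second derivative $(1-c)/(x(1-x))\le0$. It vanishes at $l_b$ and is nonnegative at $q$, so it is nonnegative in between.

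(d) Otherwise there are $r_k\to q$ and laws $P_k$ with $\liminf m(P_k)\ge l_b$ and $\mathrm{KL}(P_k,\nu_b)<cD(P_k,r_k)$. In particular $m(P_k)<r_k$. A weak limit point $P$ has $l_b\le m(P)\le q$. Lower semicontinuity of $\mathrm{KL}$ and continuity of $D$ give $\mathrm{KL}(P,\nu_b)\le cD(P,q)$. The left side is positive because $q<\mu_b$. Hence $m(P)<q$, which contradicts $c<\varphi_b(q)$. □

By (a), $\beta_a$ is always positive. Thus $\gamma_a>0$ whenever $h_a<\mu^*$, and also when $h_a=\mu^*<h^*$.

## 4. BANDITS WITH CAUSAL BOUNDS VIA BETTING

For $q<1$, the evidence that arm $a$ has mean below $q$ is measured by
$$W_{a,n}(q)=\int_0^1\prod_{i=1}^n z_{\lambda,q}(Y_{a,i})\,d\lambda .$$
Call a sample size $n$ *plausible* for $a$ if $n=0$ or $\hat\mu_{a,n}\ge l_a-n^{-1/4}$. Set $V_{a,n}(q)=W_{a,n}(q)$ for plausible $n$, and $V_{a,n}(q)=0$ otherwise. An arm is thus never ruled out by a sample that conflicts with its causal lower bound. This is how $l_b$ enters the exponents. Let $F(x)=x\log^2(e+x)$ for $x\ge0$.

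> **Algorithm 1: B-bet-UCB**
>
> **Input:** the causal bounds, a planning horizon $H\ge1$, and a slack $\sigma\in[0,1]$.
>
> Discard every arm with $h_a\le l_{\max}$.
>
> **For** $t=1,2,\dots$, with $\bar t=\max\{t,H\}$ and $V_a(t,q)=V_{a,N_a(t-1)}(q)$:
>
> 1. For each retained arm, compute
> $$U_a(t)=\max\big\{q\le h_a:\ V_a(t,q)\le F\big(\bar t\,(\sigma+h_a-q)^2\big)\big\}.$$
> 2. Pull an arm with the largest $U_a(t)$. Break ties in favor of the smallest $V_a(t,U_a(t))$, and then by label.

Both sides of the inequality in step 1 are continuous in $q$. The left side is nondecreasing, the right side is decreasing, and the inequality holds at $q=-1$. So the index is well defined. There is no initial round of pulls, and the algorithm may run beyond round $H$.

The first theorem holds at every horizon.

THEOREM 1. *Run B-bet-UCB with any $H\ge1$ and $\sigma\in[0,1]$. Let $T\ge1$ and $\bar T=\max\{T,H\}$, and let $a$ be an arm with $\min\{\Delta_a,1-\mu^*\}\ge\delta>0$. Then*
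$$\mathbb E[N_a(T)]\le\begin{cases}0&h_a\le l_{\max},\\ C&l_{\max}<h_a\le\mu^*,\\ L/D_a+C\log(2+L)&h_a>\mu^*,\end{cases}\tag{5}$$
*where $L=\log\big(1+\bar T(\sigma+h_a-\mu^*)^2\big)$ and $C$ depends only on $\delta$. For every $q\le\mu^*$ with $q<h^*$,*
$$\sum_{b:\,h_b\le q}\mathbb E[N_b(T)]\le\frac3{(\sigma+h^*-q)^2}.\tag{6}$$
*Finally, for a universal constant $C_0$,*
$$\mathbb E[N_a(T)]\le C_0\log(e\bar T)/\Delta_a^2.\tag{7}$$

With $H=\sigma=1$, the algorithm needs no horizon and is at least as good as (1) in every case, up to the constant in the remainder. In particular, (6) replaces $4+4e\log\log T$ pulls per arm by three pulls in total. With $\sigma=0$, the third line of (5) decreases to a constant as $h_a\downarrow\mu^*$. For every $\sigma$, the algorithm is efficient both for fixed $H$ and for $H=T$.

The second theorem shows that the constant in (5) can be made to vanish. A bound $H^{-\gamma+o(1)}$ means $O(H^{-c})$ for every $c<\gamma$, with constants that may depend on the instance.

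THEOREM 2. *Fix an instance, $\sigma\in[0,1]$, and a retained suboptimal arm $a$ with $h_a\le\mu^*$. As $H\to\infty$, B-bet-UCB satisfies*
$$\sup_{T\ge1}\mathbb E[N_a(T)]\le H^{-\gamma_a+o(1)}.$$
*In particular, the efficient choice $H=T$ gives $\mathbb E[N_a(T)]\le T^{-\gamma_a+o(1)}$.*

Some dependence on the horizon is necessary here, because the pull counts of one fixed policy cannot decrease with $T$.

The proofs rest on two lemmas. One bounds how long an arm can appear better than it is, and the other bounds the chance that it ever appears worse. We will use two elementary facts. By Hoeffding's inequality, the expected number of implausible sample sizes is at most $\sum_{n\ge1}e^{-2\sqrt n}\le1/2$. Also, as in [7],
$$W_{a,n}(q)\ge\frac1{n+1}\max_{\lambda\in[0,1]}\prod_{i=1}^nz_{\lambda,q}(Y_{a,i}).\tag{8}$$
To see (8), expand the product as a nonnegative combination of the functions $\lambda^k(1-\lambda)^{n-k}$. Each has integral $1/\big((n+1)\binom nk\big)$ and maximum at most $1/\binom nk$.

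LEMMA 2. *Suppose $\min\{r-\mu_a,1-r\}\ge\delta>0$, and let $J_a(r,x)=\#\{n\ge0:V_{a,n}(r)\le F(x)\}$. There is $C$, depending only on $\delta$, such that for all $x\ge1$,*
$$\mathbb E[J_a(r,x)]\le\frac{\log x}{D(\nu_a,r)}+C\log(2+\log x).$$

PROOF. Write $D=D(\nu_a,r)\ge2\delta^2$ and let $\lambda^*>0$ attain (2). Put $\xi_i=\log z_{\lambda^*,r}(Y_{a,i})$ and $S_n=\sum_{i\le n}\xi_i$. Then $\mathbb E\xi_i=D$ and $\xi_i\le\log(1/\delta)$.

For $0<\lambda<\lambda^*$, concavity gives
$$0\le\lambda\frac{d}{d\lambda}\mathbb E\log z_{\lambda,r}=1-\mathbb E[1/z_{\lambda,r}].$$
By Fatou's lemma $\mathbb Ee^{-\xi_i}\le1$, so $\mathbb Ee^{|\xi_i|}\le M:=2/\delta$. For $\theta\in[0,1]$ we have $e^{-\theta\xi}\le1-\theta\xi+\theta^2e^{|\xi|}$. Chernoff's bound with $\theta=D/(4M)$ therefore gives
$$\mathbb P(S_n\le nD/2)\le e^{-nD^2/(16M)}.\tag{9}$$

Set $y=\log F(x)\ge0$, $s=\min\{1,D\}/(y+2)$ and $y'=y+\log(1/s)$. Since $\log(n+1)\le sn+\log(1/s)$, inequality (8) shows that every plausible $n$ counted by $J_a(r,x)$ satisfies $S_n-sn\le y'$.

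Let $\tau$ be the first $n$ with $S_n-sn>y'$. Wald's identity and the upper bound on the increments give
$$\mathbb E\tau\le\frac{y'+\log(1/\delta)}{D-s}\le\frac{y+1+2\log(1/(s\delta))}{D},$$
where we used $D-s\ge D(y+1)/(y+2)$. Any $n>\tau$ with $S_n-sn\le y'$ has $S_n-S_\tau\le(n-\tau)D/2$. By the strong Markov property and (9), the expected number of such $n$ is at most $16M/D^2$.

Hence $\mathbb E[J_a(r,x)]\le\mathbb E\tau+16M/D^2+1/2$. The claim follows from $y\le\log x+2\log(2+\log x)$. □

LEMMA 3. *Let $0<q<\mu_b$ and $0<c<\varphi_b(q)$. There is $\eta\in(0,\mu_b-q)$ such that, for each $r\in[q,q+\eta]$,*
$$\mathbb P\Big(\sup_nV_{b,n}(r)\ge x\Big)=O(x^{-c})\qquad(x\to\infty).$$
*If instead $l_b<q=\mu_b$, the same bound holds at $r=q$.*

PROOF. Suppose first that $q=\mu_b$. If $\nu_b$ is a point mass, then $W_{b,n}(q)=1$ for all $n$. Otherwise $\varphi_b(q)=1$, and Ville's maximal inequality for the nonnegative martingale $W_{b,n}(q)$ bounds the probability by $1/x$.

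Now let $q<\mu_b$. Choose $c'\in(c,\varphi_b(q))$ and take $\eta$ from Lemma 1(d) for $c'$. Suppose that $V_{b,n}(r)\ge x>1$. Since $W_{b,n}(r)\le(1-r)^{-n}$, for large $x$ this forces $n^{-1/4}\le\eta$, and hence $\hat\mu_{b,n}\ge l_b-\eta$. It also forces $\hat\mu_{b,n}<r$, because
$$\prod_{i\le n}z_{\lambda,r}(Y_{b,i})\le\exp\Big(\frac{\lambda n(r-\hat\mu_{b,n})}{1-r}\Big).$$
The sample sizes $n>\log^2x$ thus contribute at most $\sum_{n>\log^2x}e^{-2n(\mu_b-r)^2}=O(x^{-c})$.

Fix $1\le n\le\log^2x$. The integrand defining $W_{b,n}(r)$ is a polynomial of degree at most $n$ in $\lambda$. By Gauss–Legendre quadrature, its integral is a convex combination of its values at $n$ deterministic nodes in $(0,1)$. So for one of these nodes $\lambda$, the event
$$E_{n,\lambda}=\Big\{\hat\mu_{b,n}\ge l_b-\eta,\ \ \sum_{i\le n}\log z_{\lambda,r}(Y_{b,i})\ge\log x\Big\}$$
occurs.

We bound its probability by Csiszár's conditioning argument [8]. If the probability is positive, let $Q$ be the conditional law of the $n$ rewards given $E_{n,\lambda}$. By symmetry, its marginals all equal one law $P$. Taking expectations under $Q$ gives $m(P)\ge l_b-\eta$ and, by (2), $nD(P,r)\ge\log x$. Therefore
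$$-\log\mathbb P(E_{n,\lambda})=\mathrm{KL}(Q,\nu_b^{\otimes n})\ge n\,\mathrm{KL}(P,\nu_b)\ge c'nD(P,r)\ge c'\log x.$$
A union bound over sample sizes and nodes gives $x^{-c'}\log^4x=O(x^{-c})$. □

Both theorems use two direct consequences of the index rule. If $a$ is pulled in round $t$ and $u=U_a(t)$, then
$$V_a(t,r)\le F\big(\bar t(\sigma+h_a-u)^2\big)\quad\text{for } r\le u,\tag{10}$$
$$V_b(t,q)\ge F\big(\bar t(\sigma+h_b-q)^2\big)\quad\text{for retained $b$ and }u\le q<h_b.\tag{11}$$
Inequality (11) follows from $U_b(t)\le u$ and continuity. When $u\ge0$, the right side of (10) is at most $F(4\bar t)$. Different pulls of $a$ have different values of $N_a(t-1)$, so they can be counted by $J_a$.

PROOF (**Proof of Theorem 1**). Discarded arms are never pulled. Define
$$B=F^{-1}\Big(\sup_nW_{a^*,n}(\mu^*)\Big).$$
Ville's inequality gives $\mathbb P(B\ge x)\le1/F(x)$, so
$$\mathbb EB\le1+\int_1^e\frac{dx}x+\int_e^\infty\frac{dx}{x\log^2x}=3.$$
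Also, $B$ is independent of the rewards of every suboptimal arm. If $u$ is the index of the arm pulled in round $t$, then (11) with $b=a^*$ yields
$$\bar t\,(\sigma+h^*-q)^2\le B\qquad\text{whenever }u\le q\le\mu^*\text{ and }q<h^*.\tag{12}$$
A pull of an arm with $h_b\le q$ has $u\le q$. It can therefore occur only in a round $t\le B/(\sigma+h^*-q)^2$, which proves (6).

Now consider the pulls of $a$, and let $r_0=\mu^*-\Delta_a/2$. Taking $q=u$ in (12) when $u<\mu^*$ shows that always
$$\mu^*-u\le\sqrt{B/\bar t}.\tag{13}$$
In particular, at most $4B/\Delta_a^2$ pulls have $u<r_0$. We count the other pulls by cases.

**Case 1: $h_a\le\mu^*$.** We claim that $V_a(t,u)\le F(B)$. If $u<h^*$, this follows from (10), from $h_a\le h^*$, and from (12) with $q=u$. Otherwise $u=h_a=\mu^*=h^*$. If then $U_{a^*}(t)=u$, the tie rule gives $V_a(t,u)\le V_{a^*}(t,u)$. If $U_{a^*}(t)<u$, then $V_a(t,u)\le F(\bar t\sigma^2)<V_{a^*}(t,u)$. Since $V_{a^*}(t,\mu^*)\le F(B)$, the claim holds in both situations. Hence
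$$N_a(T)\le4B/\Delta_a^2+J_a(r_0,1+B).$$
Condition on $B$ and apply Lemma 2 with $\delta/2$. As $\mathbb E\log(1+B)\le\log4$, this gives the second line of (5).

**Case 2: $h_a>\mu^*$.** Put $\eta=\Delta_a/(2+L)$ and $r_1=\mu^*-\eta\ge r_0$. If $r_0\le u<r_1$, then (13) gives $\bar t\le B/\eta^2$, so $V_a(t,r_0)\le F(4B/\eta^2)$. If $u\ge r_1$, then (13) and the Cauchy–Schwarz inequality give
$$\bar t(\sigma+h_a-u)^2\le\Big(\sqrt{\bar T}(\sigma+h_a-\mu^*)+\sqrt B\Big)^2\le e^L(1+B).$$
By (10), it follows that
$$N_a(T)\le\frac{4B}{\Delta_a^2}+J_a\Big(r_0,\frac{4(1+B)}{\eta^2}\Big)+J_a\big(r_1,e^L(1+B)\big).$$
Lemma 2 and Jensen's inequality bound the expectation by $L/D(\nu_a,r_1)+C\log(2+L)$. By (3), $D_a-D(\nu_a,r_1)\le\eta/\delta$. Both divergences are at least $\delta^2/2$, and $L\eta\le1$. Hence $L/D(\nu_a,r_1)\le L/D_a+4\delta^{-5}$, which gives the third line of (5).

It remains to prove (7). Let $d=\Delta_a/2$ and $\lambda=(1-r_0)d/4$. Then
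$$\log z_{\lambda,r_0}(y)=\log\big(1+\tfrac d4(r_0-y)\big)\ge\tfrac d4(r_0-y)-\tfrac{d^2}{16}.$$
If $1\le n<T$ is plausible and $\hat\mu_{a,n}\le\mu_a+d/2$, then (8) gives $V_{a,n}(r_0)\ge e^{nd^2/16}/T$. A pull with $u\ge r_0$ at such a sample size requires $n\le16d^{-2}\log\big(TF(4\bar T)\big)$. By Hoeffding's inequality, the other sample sizes, including $n=0$, number at most $3/2+2/d^2$ in expectation. Adding the at most $12/\Delta_a^2$ expected pulls with $u<r_0$ proves (7). □

PROOF (**Proof of Theorem 2**). If $\alpha_a=0$, the claim follows from (5). Assume $\alpha_a>0$, and fix $0<c<\alpha_a$ and $1<c'<\beta_a+1$.

Let $S$ be the set of retained arms with $\mu_b>\mu_a$. Restricting the sum in $\beta_a$ to $S$ does not change it. Indeed, if a discarded arm has mean above $\mu_a$, then $l_{\max}>\mu_a$, and the retained arm attaining $l_{\max}$ already contributes $\infty$.

Write $c'=\sum_{b\in S}c_b$ with $0<c_b<\varphi_b(\mu_a)$. Choose $r>\mu_a$ so close to $\mu_a$ that Lemma 3 applies at $r$, with $q=\mu_a$ and exponent $c_b$, for every $b\in S$. Define
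$$X=\min_{b:\,h_b>h_a}\frac{\sup_nV_{b,n}(h_a)}{(h_b-h_a)^2},\qquad X'=\min_{b\in S}\frac{\sup_nV_{b,n}(r)}{(h_b-r)^2}.$$
These variables depend neither on $H$ nor on the rewards of $a$. Each is a minimum of independent terms, so its tail is the product of their tails. We use Lemma 3 for each term, except that in $X$ we use the trivial bound for arms with $\mu_b<h_a$. Since $l_b\le l_{\max}<h_a$, the lemma also covers arms with $\mu_b=h_a$. This gives
$$\mathbb P(X\ge x)=O(x^{-c}),\qquad\mathbb P(X'\ge x)=O(x^{-c'}).$$

Suppose $a$ is pulled in round $t$. Since $U_a(t)\le h_a$ and $F(x)\ge x$, inequality (11) gives $\bar t\le X$. If $U_a(t)\ge r$, then (10) gives $V_a(t,r)\le F(4X)$. If $U_a(t)<r$, then (11) gives $\bar t\le X'$. As $\bar t\ge H$, for every $T$ we have
$$N_a(T)\le\mathbb I\{X\ge H\}\,J_a(r,4X)+\mathbb I\{X'\ge H\}\,X'.$$
By independence and Lemma 2, the first term has expectation
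$$O\big(\mathbb E[\mathbb I\{X\ge H\}\log(4X)]\big)=O(H^{-c}\log H).$$
The second has expectation $O(H^{1-c'})$. Since $c$ and $c'$ were arbitrary, the theorem follows. □

## 5. MATCHING LOWER BOUNDS

We first show that the exponents of Thm. 2 cannot be increased without giving up efficiency. A lower bound with an infinite exponent is understood to be vacuous.

THEOREM 3 (**Lower bound for $h_a\le\mu^*$**). *Let $(\pi_T)$ be efficient, and let $\nu$ be an instance in which no $\nu_b$ is a point mass. Every retained suboptimal arm $a$ with $h_a\le\mu^*$ satisfies*
$$\mathbb E[N_a(T)]\ge T^{-\alpha_a-o(1)},\qquad\sum_{b:\,\mu_b=\mu_a}\mathbb E[N_b(T)]\ge T^{-\beta_a-o(1)}.$$
*In particular, $\mathbb E[N_a(T)]\ge T^{-\gamma_a-o(1)}$ if no other arm has mean $\mu_a$.*

PROOF. Fix $\eta>0$. For the first bound, assume $\alpha_a<\infty$ and define an instance $\nu'$ as follows.

- Arm $a$ is Bernoulli with mean $h_a$.
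- If $h_b>h_a$, choose $\nu_b'$ with mean in $[l_b,h_a)$ and $\mathrm{KL}(\nu'_b,\nu_b)/D(\nu'_b,h_a)\le\varphi_b(h_a)+\eta$.
- If $b\ne a$ and $h_b\le h_a$, choose $\nu_b'$ with mean in $[l_b,h_b]$, strictly below $h_a$, and with $\mathrm{KL}(\nu_b',\nu_b)<\infty$. The law $\nu_b$ itself will do unless $\mu_b=h_b=h_a$. In that case use the tilted law from Lemma 1(b).

Under $\nu'$, arm $a$ is the unique optimal arm. Efficiency implies that $E=\{N_a(T)\ge1\}$ has $\mathbb P_{\nu'}(E)\to1$, and that arms of the third kind receive $o(\log T)$ expected pulls.

The probability that $a$ is pulled at least once does not depend on the law of $a$. Hence $\mathbb P_\nu(E)=\mathbb P_{\tilde\nu}(E)$, where $\tilde\nu$ is $\nu$ with $\nu_a$ replaced by $\nu_a'$. Applying (4) to the pair $(\nu',\tilde\nu)$ and using efficiency on $\nu'$, we obtain
$$\mathbb P_{\nu'}(E)\log\frac1{\mathbb P_\nu(E)}-\log2\le\sum_{b\ne a}\mathbb E_{\nu'}[N_b(T)]\,\mathrm{KL}(\nu_b',\nu_b)\le(\alpha_a+K\eta+o(1))\log T.$$
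Since $\mathbb E_\nu[N_a(T)]\ge\mathbb P_\nu(E)$ and $\eta$ is arbitrary, the first bound follows.

For the second bound, assume $\beta_a<\infty$ and change only the arms with $\mu_b>\mu_a$. Give each of them a law $\nu_b'$ with mean in $[l_b,\mu_a)$ and $\mathrm{KL}(\nu_b',\nu_b)/D(\nu_b',\mu_a)\le\varphi_b(\mu_a)+\eta$. The optimal arms of $\nu'$ are exactly those with $\mu_b=\mu_a$. By efficiency and Markov's inequality, the event
$$E=\Big\{\sum_{b:\,\mu_b=\mu_a}N_b(T)\ge T/2\Big\}$$
has $\mathbb P_{\nu'}(E)\to1$. Now (4), applied to $(\nu',\nu)$, gives $\mathbb P_\nu(E)\ge T^{-(\beta_a+1)-K\eta-o(1)}$. Multiply by $T/2$ and let $\eta\downarrow0$. □

If $\nu$ is Bernoulli, so are all the alternatives in this proof. The bound then also holds for policies that are efficient only on Bernoulli instances.

Arms with equal means have equal gaps, so ties do not matter for the regret. Thms. 2 and 3 together give the following.

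COROLLARY 1. *Suppose that no arm is deterministic and every suboptimal arm has $h_a\le\mu^*$. Let $\gamma$ be the minimum of $\gamma_a$ over retained suboptimal arms, or $\infty$ if there are none. Every efficient policy sequence has $R_T\ge T^{-\gamma-o(1)}$. B-bet-UCB with $H=T$ is efficient and has $R_T\le T^{-\gamma+o(1)}$, simultaneously on all such instances.*

We turn to the last line of (5). The lower bound in [23, Thm. 5] assumes a fixed instance with $h_a>\mu^*$. It does not cover equality, where (5) gives a constant, and it is not uniform in $h_a-\mu^*$. The next bound is uniform.

THEOREM 4 (**Lower bound for $h_a>\mu^*$**). *Fix $T$ and $G\ge1$. Suppose a policy has $\mathbb E[N_b(T)]\le G/\Delta_b^2$ for every instance and every suboptimal arm $b$. If $h_a>\mu^*$ and $\min\{\Delta_a,1-\mu^*\}\ge\delta>0$, then*
$$\mathbb E[N_a(T)]\ge\frac L{D_a}-C\log\big(KG(2+L)\big),\qquad L=\log\big(1+T(h_a-\mu^*)^2\big),$$
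*where $C$ depends only on $\delta$.*

PROOF. Let $\varepsilon=\delta(h_a-\mu^*)/(2+L)$, so that $\varepsilon\le\delta/2$ and $\mu^*+\varepsilon\le h_a$. Form $\nu'$ by replacing $\nu_a$ with a law of mean $\mu^*+\varepsilon$ that attains $D'=D(\nu_a,\mu^*+\varepsilon)$. By (3), $D_a\le D'\le D_a+2/(2+L)$.

Let $E=\{N_a(T)\ge T/2\}$. Markov's inequality gives
$$\mathbb P_\nu(E)\le\frac{2G}{T\varepsilon^2},\qquad\mathbb P_{\nu'}(E^c)\le\frac{2(K-1)G}{T\varepsilon^2}.$$
By (4), $D'\,\mathbb E_\nu[N_a(T)]\ge\log\big(T\varepsilon^2/(4KG)\big)$. The left side is also nonnegative, and $\max\{0,\log x\}\ge\log(1+x)-\log2$. Hence
$$D'\,\mathbb E_\nu[N_a(T)]\ge L-\log\frac{8KG(2+L)^2}{\delta^2}.$$
Divide by $D'$, and use $L/D'\ge L/D_a-2/D_a^2$ and $D_a\ge2\delta^2$. □

The hypothesis with $G=O(\log T)$ is the usual UCB guarantee, and B-bet-UCB satisfies it for $H\le T$ by (7). For fixed $K$ and $\delta$, the algorithm with $\sigma=0$ and $H\le T$ is therefore optimal in this class up to an additive $O(\log\log T)$, uniformly in $h_a-\mu^*>0$. For example, if $h_a-\mu^*=T^{-\theta}$ with $0<\theta<1/2$, the optimal number of pulls is $(1-2\theta)\log T/D_a+O(\log\log T)$. The single configuration $\sigma=0$, $H=T$ matches both Corollary 1 and Thm. 4.

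**Remark (the role of the slack).** The gap-free bound obtained at $\sigma=1$ conflicts with the reduced logarithm obtained at $\sigma=0$. Take two arms with $\mu^*=h^*<h_a$. Suppose that, on every instance, a policy gives at most $G$ expected pulls to an arm whose upper bound is below the optimal mean. Raising the mean of $a$ to $h_a$ and using the same event $E$ gives
$$D(\nu_a,h_a)\,\mathbb E[N_a(T)]\ge\log\frac{T}{4(\mathbb E[N_a(T)]+G)}.$$
For constant $G$, this forces the full $\log T$, however small $h_a-\mu^*$ is.

**Remark (the canonical tasks).** The exponents can be evaluated on the Bernoulli examples of [23, Sec. 7]. Their Task 1 has means $(0.66,0.36)$ and intervals $[0.03,0.76]$ and $[0.21,0.51]$. By Lemma 1(c),
$$\alpha_2=\frac{\mathrm{kl}(0.03,0.66)}{\mathrm{kl}(0.03,0.51)}\approx1.60,\qquad\beta_2=\frac{\mathrm{kl}(0.03,0.66)}{\mathrm{kl}(0.03,0.36)}-1\approx1.81.$$
The best regret of an efficient policy on this instance is thus $T^{-\gamma+o(1)}$ with $\gamma\approx1.60$. The earlier guarantees are $O(\log\log T)$ [23] and $O(1)$ [11]. In Task 2 the suboptimal arm is discarded. In Task 3 the two arms share one interval, and (1) gives no gain over kl-UCB. Thm. 1, whose proof does not use $l_a>0$, still reduces the logarithm according to the distance between $\mu^*$ and the common upper bound. It gives bounded regret when that distance is zero.

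## 6. CONCLUSION

Causal bounds allow an asymptotically optimal agent to have regret that decays polynomially in its planning horizon, and we determined the exact exponent. The exponent depends on the causal lower bounds as well as the upper ones, and it adds up over the arms that must all mislead the agent before an inferior arm is tried. For arms that must be explored, the effective horizon is $T(h_a-\mu^*)^2$ rather than $T$.

As in [23], we assumed that the intervals are valid and imposed no constraints across arms. Two questions remain open. One is how the exponents change when the intervals are estimated from a finite source sample. The other is whether one policy can attain the best exponent on every instance when the causal model constrains the arms jointly.

## REFERENCES

[1] S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. In *COLT*, 2021.

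[2] P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

[3] E. Bareinboim, J. Zhang, and S. Lee. An introduction to causal reinforcement learning. arXiv:2606.24160, 2026.

[4] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013.

[5] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2):122–142, 1996.

[6] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NIPS*, 2017.

[7] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[8] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3):768–793, 1984.

[9] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

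[10] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

[11] X. Gong, W. You, and J. Zhang. Efficient transfer learning via causal bounds. arXiv:2308.03572, 2023.

[12] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

[13] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3):1091–1114, 1987.

[14] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *NIPS*, 2014.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 70(1), 2024.

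[17] S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

[18] M. W. Park and S. Lee. On transportability for structural causal bandits. arXiv:2511.17953, 2025.

[19] A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.

[20] A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

[21] N. Sharma, S. Basu, K. Shanmugam, and S. Shakkottai. Bandits with mean bounds. arXiv:2002.08405, 2020.

[22] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

[23] J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandit: A causal approach. In *1st Workshop on Transfer in Reinforcement Learning, AAMAS*, 2017.
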